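# Riemannian Center of Mass on Complete Manifolds: Uniqueness, Focal Points and a Converse to Hartman's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $1<p<\infty$ and $n\ge3$ positive weights. We prove that the $L^p$ center of mass on a complete connected Riemannian manifold is unique for all data if and only if the manifold is simply connected and has no focal points. The same condition is necessary and sufficient for steepest descent to find a center for all data and starting points, and for continuous maps to approximate the center uniformly on compact sets of data. It also characterizes uniqueness of the $L^1$ center for all noncollinear data and all positive weights. For two coupled centers, with $1<p<\infty$ and arbitrary positive weights, uniqueness holds exactly on Hadamard manifolds. We deduce that a complete manifold has nonpositive curvature if and only if the Dirichlet problem for harmonic maps from compact surfaces has at most one solution in each relative homotopy class.

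## 1 Introduction

We ask on which complete Riemannian manifolds the center of mass of a data set is always unique and can be computed by descent. Cartan [1] proved uniqueness on Hadamard manifolds, that is, complete simply connected manifolds of nonpositive sectional curvature. Following Grove and Karcher [2], uniqueness for data in a sufficiently small ball was established by Karcher [3], Kendall [4], Yang [5] and Afsari [6]; see [7] for recent work in spaces with an upper curvature bound. Arnaudon and Miclo [8] obtained uniqueness for almost all data, and Sturm [9] characterized Hadamard spaces by a variance inequality. These results do not determine what uniqueness alone implies about the manifold.

On the computational side, Afsari et al. [10] analyzed gradient descent in small balls, and Bačák [11] analyzed proximal methods in Hadamard spaces. Bento et al. [12] proved that steepest descent finds the unique $L^2$ center on a Hadamard manifold and, for noncollinear data and a suitable starting point, the unique $L^1$ center. They state that their results persist wherever minimizing geodesics are unique [12, Remark 2.2 and Sect. 5]. The closest earlier work on this question is Kendall's propeller [13]. It shows that a compact domain with unique geodesics need not carry the convex functions on which uniqueness proofs rest.

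We settle the question for complete manifolds. The exact condition is that the manifold be simply connected and *without focal points* (Theorems 3.1 and 3.2). By Gulliver's examples [14], this is strictly weaker than being Hadamard and strictly stronger than having unique geodesics. Sufficiency follows from classical convexity properties [15,16]; our contribution is necessity. For $1<p<\infty$, three equally weighted points already detect the condition. When it fails, no descent method whose iterates depend continuously on the data can succeed on all data. Unlike the topological obstructions to continuous averaging (see [17]), this one occurs on manifolds diffeomorphic to Euclidean space.

The method also shows where nonpositive curvature is really needed. Suppose that several unknown points are coupled along a tree whose leaves are the data, with $1<p<\infty$ and arbitrary positive weights. Uniqueness is then equivalent to simple connectivity together with no conjugate points, no focal points, or nonpositive curvature, according as the tree has zero, one, or at least two branch vertices (Theorem 4.1). From the last case we derive a converse, for complete targets, to Hartman's uniqueness theorem for harmonic maps in its Dirichlet form [18,19] (Theorem 4.2). To our knowledge, these characterizations of the absence of focal points and of nonpositive curvature are new.

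Section 2 collects the geometric facts and states the problems. Section 3 treats the center of mass, first for $p=1$ and then for $p>1$. Section 4 deals with coupled centers and harmonic maps.

## 2 Preliminaries

Throughout, $M$ is a smooth, connected, complete, finite-dimensional Riemannian manifold without boundary. A function is convex if it is convex along every geodesic.

We call $M$ *straight* if every geodesic is minimizing. Equivalently, $M$ is simply connected and has no conjugate points. In this case every $\exp_x$ is a diffeomorphism, and $d$ is smooth off the diagonal. We call $M$ *focal-free* if it is simply connected and has no focal points, which means that $\langle J,J'\rangle(t)>0$ for all $t>0$ and every nonzero Jacobi field with $J(0)=0$. One has
$$\text{Hadamard}\ \Longrightarrow\ \text{focal-free}\ \Longrightarrow\ \text{straight},$$
and the universal covers of the examples in [14] show that neither implication can be reversed.

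Let $M$ be straight. For a unit vector $u\in T_xM$ and $r>0$, let $H_{u,r}$ be the Hessian of $d(\cdot,\exp_x ru)$ at $x$. If $R\ge r$, then $d(\cdot,\exp_xRu)\le d(\cdot,\exp_xru)+R-r$, with equality at $x$. Hence
$$H_{u,R}\le H_{u,r}\qquad(R\ge r).\tag{1}$$
The forms $H_{u,1}$ are bounded uniformly in $u$, and $H_{u,1}(u,\cdot)=0$. So there is a constant $C_x\geq 0$ such that, for each unit vector $\xi$ making an angle $\beta$ with $u$,
$$H_{u,r}(\xi,\xi)\le C_x\sin^2\beta\qquad(r\ge1).\tag{2}$$
This counterpart of estimate (9) in [12] needs no curvature bound. The next fact is classical (cf. [15,16]).

**Proposition 2.1** *$M$ is focal-free if and only if $d(\cdot,a)$ is convex for every $a\in M$. In that case $H_{u,r}$ is positive definite on $u^\perp$.*

*Proof* Let $\gamma$ be a unit speed geodesic of a straight manifold, and let $J$ be a normal Jacobi field with $J(0)=0$. The Hessian operator of $d(\cdot,\gamma(0))$ at $\gamma(t)$ sends $J(t)$ to $J'(t)$. If $M$ is focal-free, this gives the asserted positivity. Thus $d(\cdot,a)$ has positive second derivative along each complete geodesic that misses $a$, and it equals $|t-t_0|$ along a unit speed geodesic through $a$.

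Conversely, suppose that all distance functions are convex. The function $d(\gamma(t),\gamma(0))$ equals $t$ for small $t\ge0$, so it is at least $t$ for all $t\geq0$. Hence $M$ is straight, and $\langle J,J'\rangle\ge0$ for $t>0$. Suppose that equality holds at some $t>0$. By (1), the positive semidefinite Hessians of $d(\cdot,\gamma(0))$ and $d(\cdot,\gamma(-1))$ both annihilate $J(t)$. Thus $J$ has the same value and derivative at $t$ as a Jacobi field vanishing at $-1$. It therefore vanishes at both $-1$ and $0$, and so $J=0$. Tangential Jacobi fields vanishing at $0$ are linear in $t$, which completes the proof. □

Given data $a=(a_1,\dots,a_n)\in M^n$, weights $w_i>0$ and $1\le p<\infty$, an *$L^p$ center of mass* is a global minimizer of
$$f_p(x)=\frac1p\sum_{i=1}^nw_i\,d^p(x,a_i).\tag{3}$$
Data points may coincide. They are *collinear* if they lie on one minimizing geodesic. The algorithm of [12], with Armijo's rule and a parameter $0<\alpha<1$, is the following.

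**Steepest Descent Method (SDM)** Choose $x^0\in M$. Given $x^k$, put $g^k=\operatorname{grad}f_p(x^k)$ and $x^{k+1}=\exp_{x^k}(-t_kg^k)$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying
$$f_p(\exp_{x^k}(-tg^k))\le f_p(x^k)-\alpha t\|g^k\|^2 .$$

We also consider coupled centers. Let $T$ be a finite tree with $n$ leaves, a nonempty set $I$ of interior vertices, and edge weights $w_e>0$. Place the leaves at $a\in M^n$ and the interior vertices at $x\in M^I$. Writing $d_e$ for the distance between the ends of the edge $e$, the problem is
$$\min_{x\in M^I}f(a,x),\qquad f(a,x):=\frac1p\sum_ew_e\,d_e^{\,p}.\tag{4}$$
When $T$ is a star, this is (3). If $a$ stays in a compact set and $f(a,x)$ stays bounded, then $x$ stays in a compact set. So the minimum $\mu(a)$ is attained and is continuous in $a$.

We call problem (4) *continuously approximable* if, for every compact $Q\subset M^n$ and every $\varepsilon>0$, there is a continuous map $\sigma:Q\to M^I$ with
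$$f(a,\sigma(a))\le\mu(a)+\varepsilon\qquad(a\in Q).$$

**Remark 2.1** If the minimizer is unique for all $a$, it is continuous in $a$, since it is locally bounded and has a closed graph. Thus uniqueness implies continuous approximability.

## 3 Riemannian $L^p$ Center of Mass on Complete Manifolds

We begin with the positive statements, which follow from Proposition 2.1 by standard arguments.

**Proposition 3.1** *Let $M$ be focal-free.*

(a) *For $1<p<\infty$, the function $f_p$ is strictly convex and continuously differentiable, and SDM converges to its unique minimizer from every starting point.*

(b) *The function $f_1$ is convex, and its minimizer is unique for noncollinear data.*

(c) *SDM converges linearly if $p=2$. It also does so if $p=1$, the data are noncollinear and $f_1(x^0)<\min_if_1(a_i)$.*

*Proof* By the proof of Proposition 2.1, $d(\cdot,a_i)$ is strictly convex along complete geodesics that miss $a_i$, and has the form $|t-t_0|$ along the others. This gives (b) and the strict convexity in (a). For $p>1$, the function $d^p(\cdot,a_i)$ is $C^1$. The iterates stay in the compact convex set $S=\{f_p\le f_p(x^0)\}$, and their cluster points are critical [20, Theorem 4.3.1]. This proves (a).

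In (c), $f_p$ is smooth near $S$ and its Hessian is positive definite. Let its eigenvalues on $S$ lie in $[c,L]$, with $c>0$. Taylor's formula shows that steps $t\le2(1-\alpha)/L$ stay in $S$ and pass Armijo's test. Hence $t_k\ge t_*:=\min\{1,(1-\alpha)/L\}$. Strong convexity on $S$ gives $\|g^k\|^2\ge2c\,(f_p(x^k)-\min f_p)$. Each step therefore multiplies the optimality gap by at most $1-2\alpha ct_*$. The gap is at least $c/2$ times the squared distance to the center. □

For $p=1$, two heavy data points confine the center to a neighborhood of the segment between them. A third point then detects any failure of convexity along that segment.

**Proposition 3.2** *If $M$ is not focal-free, then some noncollinear triple with positive weights has at least two $L^1$ centers. Moreover, for a nonempty open set of triples and weights, $f_1$ has a local minimizer that is not global.*

*Proof* By Proposition 2.1, some function $g(t)=d(\gamma(t),a_3)$ is not convex, where $\gamma$ is a unit speed geodesic. Convexity is local, so we may take $\gamma$ to be the unique minimizing geodesic between its endpoints. Choose a chord of the graph of $g$ that lies below the graph somewhere, and restrict $\gamma$ to a maximal subinterval on which this happens. Then $\gamma$ is defined on $[0,\ell]$ and, for some $s\in\mathbb R$,
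$$\varphi(t):=g(t)-g(0)-st$$
vanishes at $0$ and $\ell$ and is positive in between. Put $a_1=\gamma(0)$ and $a_2=\gamma(\ell)$. The triple is noncollinear, since otherwise $g$ would have the form $|t-t_0|$.

Fix $0<\eta<\varphi(\ell/2)/\ell$. For $|\lambda|\le\eta$ and small $\delta>0$, take the positive weights $(1-\delta(s+\lambda),1,\delta)$. Then
$$\frac{f_1-\ell}{\delta}-g(0)=\frac{b}{\delta}+h_\lambda,$$
where
$$b=d(\cdot,a_1)+d(\cdot,a_2)-\ell,\qquad h_\lambda=d(\cdot,a_3)-g(0)-(s+\lambda)\,d(\cdot,a_1).$$
The function $b$ is nonnegative and proper, and it vanishes exactly on $\gamma$. Also $|h_\lambda|\le C(1+b)$ and $h_\lambda(\gamma(t))=\varphi(t)-\lambda t$. On any closed set $Z$ meeting $\gamma$, the minimizers of $b/\delta+h_\lambda$ therefore approach $Z\cap\gamma$ as $\delta\to0$. Consequently, uniformly in $\lambda$,
$$\min_Z\,(b/\delta+h_\lambda)\longrightarrow\min_{\gamma(t)\in Z}\,(\varphi(t)-\lambda t).\tag{5}$$

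Let $Z_-$, $Z_0$ and $Z_+$ be the sets where $d(\cdot,a_1)$ is at most, equal to, and at least $\ell/2$. Let $\mu_-,\mu_0,\mu_+$ be the minima of $f_1$ on them. The limit (5) for $Z_0$ is $\varphi(\ell/2)-\lambda\ell/2$. The limits for $Z_-$ and $Z_+$ are at most $0$ and $-\lambda\ell$, respectively, and both are smaller than the limit for $Z_0$. When $\lambda=\eta$, the limit for $Z_-$ is at least $-\eta\ell/2$. When $\lambda=-\eta$, the limit for $Z_+$ is at least $\eta\ell/2$. Hence, for a fixed small $\delta$,
$$\mu_0>\max\{\mu_-,\mu_+\}\ \text{ for }|\lambda|\le\eta,\qquad \mu_->\mu_+\ \text{ at }\lambda=\eta,\qquad \mu_-<\mu_+\ \text{ at }\lambda=-\eta.$$
For some intermediate $\lambda$ we have $\mu_-=\mu_+$, which gives a center on each side of $Z_0$. At $\lambda=\eta$, the inequalities $\mu_+<\mu_-<\mu_0$ show that a minimizer on $Z_-$ is local but not global. With the three sets kept fixed, these inequalities persist under small changes of data and weights. □

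**Theorem 3.1** *For a complete connected Riemannian manifold $M$, the following are equivalent:*

(a) *$M$ is simply connected and has no focal points.*

(b) *Every noncollinear data set, with any positive weights, has a unique $L^1$ center of mass.*

(c) *For all data and positive weights, every local minimizer of $f_1$ is global.*

*In* (b) *and* (c) *it suffices to consider three data points.*

*Proof* Combine Propositions 3.1(b) and 3.2. □

From now on, $1<p<\infty$. Two heavy points now add convexity along their segment, so a different argument is needed. We first show that continuous approximability forces every equilibrium to be a global minimizer, and then we construct unstable equilibria. The first step is carried out for every tree.

Choose an interior vertex of $T$ as root, and orient the edges away from it. A *network* assigns to each edge a geodesic $\gamma_e:[0,1]\to M$, possibly constant or nonminimizing, with matching endpoints. The *tension* of $e$ is the parallel field $w_e\|\gamma_e'\|^{p-2}\gamma_e'$, taken to be zero if $\gamma_e$ is constant. The network is an *equilibrium* if, at each interior vertex, the outgoing tensions add up to the incoming one. At the root they must add up to zero.

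Given an equilibrium with root at $o$, parallel transport the tensions of the leaf edges back to $o$ along the network. This gives a point of the vector bundle
$$E=\Big\{(o,m_1,\dots,m_n):\ o\in M,\ m_i\in T_oM,\ \sum_im_i=0\Big\}.$$
The transported tension of any edge is the sum of the $m_i$ over the leaves beyond that edge. Since $v\mapsto w\|v\|^{p-2}v$ is a homeomorphism, each point of $E$ determines exactly one equilibrium, edge by edge and continuously. We identify the set of equilibria with $E$, which is a connected manifold of the same dimension as $M^n$.

Let $\pi:E\to M^n$ be the continuous map giving the positions of the leaves. Call $\nu\in E$ *minimal* if its geodesics are minimizing and its interior vertices minimize $f(\pi(\nu),\cdot)$. For a single center, the uniqueness assertion below is known; cf. [21].

**Proposition 3.3** *If $x$ minimizes $f(a,\cdot)$, then the ends of each edge are joined by a unique minimizing geodesic, and these geodesics form a minimal equilibrium. There is a continuous map $\iota:M^n\times M^I\to E$ that sends every such pair $(a,x)$ to this equilibrium.*

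*Proof* Choose any minimizing geodesics, and move one interior vertex by $s\xi$. By the first variation formula, $f$ changes by at most $-s\langle m,\xi\rangle+o(s)$, where $m$ is the sum of the outgoing tensions minus the incoming one. Edges of length zero contribute $O(|s|^p)=o(s)$. Hence $m=0$.

This remains true if the geodesic of a single edge is replaced by another minimizing one. The tension of that edge at an interior endpoint is therefore unchanged, and so is the geodesic.

Limits of minimizing geodesics are minimizing. So the equilibrium depends continuously on $(a,x)$ in the closed set $\{f(a,x)=\mu(a)\}$. There it is a section of the pullback of $E$ under the map giving the position of the root. By Tietze's theorem and a partition of unity, this section extends to $M^n\times M^I$. □

**Proposition 3.4** *If problem* (4) *is continuously approximable, then every equilibrium is minimal. In particular, $M$ is straight.*

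*Proof* We use smooth approximation and the degree modulo $2$; see [22]. Suppose that $\nu_1\in E$ is not minimal. Let $\nu_0$ be a constant network and put $a^0=\pi(\nu_0)$. Then $\nu_0$ is the only minimal equilibrium over $a^0$. Choose a connected, relatively compact open set $\Omega\subset E$ containing $\nu_0$ and $\nu_1$. Choose a compact smooth domain $Q\subset M^n$, possibly with empty boundary, whose interior contains $\pi(\overline\Omega)$.

Take continuous maps $\sigma_k$ on $Q$ with $f(a,\sigma_k(a))\le\mu(a)+1/k$. Let $s_k:Q\to E$ be smooth and within $1/k$ of $a\mapsto\iota(a,\sigma_k(a))$, in a fixed Riemannian metric on $E$. Proposition 3.3 and compactness give the following property.

($*$) If $k_j\to\infty$ and $a^j\to a$ in $Q$, then a subsequence of $s_{k_j}(a^j)$ converges to a minimal equilibrium over $a$.

Choose smooth maps $\pi_k:E\to M^n$ converging to $\pi$ locally uniformly, and put $g_k=\pi_k\circ s_k$. By ($*$), $g_k$ converges uniformly to the inclusion of $Q$, and for large $k$
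$$s_k(\partial Q)\cap\overline\Omega=\emptyset,\qquad\nu_1\notin s_k(Q),\qquad s_k\big(g_k^{-1}(a^0)\big)\subset\Omega.\tag{6}$$
Indeed, failure of the first relation for infinitely many $k$ would give a point of $\overline\Omega$ over $\partial Q$. Failure of the second would make $\nu_1$ minimal. Failure of the third would give a minimal equilibrium over $a^0$ outside $\Omega$.

Fix a large $k$. By the first relation in (6), the map $s_k:s_k^{-1}(\Omega)\to\Omega$ is a proper map between manifolds without boundary of equal dimension. Its target is connected and it omits $\nu_1$. So each regular value of $s_k$ in $\Omega$ has an even number of preimages.

On the other hand, $g_k$ is homotopic to the inclusion along short geodesics, and this homotopy keeps $\partial Q$ away from a neighborhood of $a^0$. Hence, for a regular value $a'$ of $g_k$ close to $a^0$, the set $F=g_k^{-1}(a')$ has odd cardinality. By (6) and compactness, we may choose $a'$ so that $s_k(F)\subset\Omega$. The set $F$ is a union of full fibers of $s_k$. These are regular fibers, because $dg_k=d\pi_k\circ ds_k$ is invertible on $F$. So $F$ has even cardinality, a contradiction.

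Finally, every geodesic segment occurs as an edge of some equilibrium, and is therefore minimizing. □

Now let $M$ be straight, and fix a unit vector $\xi\in T_xM$. Consider an edge of length $r$ and weight $w$ from $x$ to a data point $a$, with initial tension $m\neq0$. Then $\|m\|=wr^{p-1}$. Writing $\hat m=m/\|m\|$, the Hessian of $\frac wpd^p(\cdot,a)$ in the direction $\xi$ is
$$q(m,r)=\|m\|\Big(H_{\hat m,r}(\xi,\xi)+\frac{p-1}{r}\langle\hat m,\xi\rangle^2\Big).\tag{7}$$
A given tension can be balanced by two long edges that contribute almost nothing to this second derivative.

**Proposition 3.5** *Let $M$ be straight, let $u,\xi\in T_xM$ be unit vectors, and let $\varepsilon>0$. There are nonzero vectors $m^+,m^-$ with $m^++m^-+u=0$ and a number $R\geq1$ such that*
$$q(m^+,r^+)+q(m^-,r^-)<\varepsilon\qquad\text{for all }r^+,r^-\ge R.$$

*Proof* Put $m^\pm=\pm t\xi-u/2$ with $t>1$. Then $t-\frac12\le\|m^\pm\|\le t+\frac12$, and the sine of the angle between $m^\pm$ and $\xi$ is at most $1/(2\|m^\pm\|)$. By (2) and (7),
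$$q(m^\pm,r)\le\frac{C_x}{4t-2}+\frac{(p-1)(t+\frac12)}{r}\qquad(r\ge1).$$
Choose $t$ large, and then $R$ large. □

**Theorem 3.2** *Fix $1<p<\infty$, $n\ge3$ and positive weights $w_1,\dots,w_n$. For a complete connected Riemannian manifold $M$, the following are equivalent:*

(a) *$M$ is simply connected and has no focal points.*

(b) *Every $a\in M^n$ has a unique $L^p$ center of mass.*

(c) *The problem of minimizing* (3) *is continuously approximable.*

(d) *For all data, every point at which $f_p$ is differentiable with zero gradient is a center.*

(e) *For all data, $f_p$ is differentiable and SDM converges to a center from every starting point.*

*Proof* Proposition 3.1 shows that (a) implies (b) and (e). Remark 2.1 gives (b)$\Rightarrow$(c). Proposition 3.4 gives (c)$\Rightarrow$(d), since on a straight manifold the critical points of $f_p$ are the roots of equilibria. Starting SDM at a critical point gives (e)$\Rightarrow$(d). It remains to deduce (a) from (d).

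We first show that $M$ is straight. Otherwise some point $x$ has a nonempty cut locus, at distance $\rho>0$ from $x$. Let $w_1$ be the smallest weight. Since $n\ge3$,
$$\theta:=\Big(\frac{w_1}{w_2+\dots+w_n}\Big)^{1/(p-1)}<1.$$
The points joined to $x$ by at least two minimizing geodesics are dense in the cut locus [23]. So there is such a point $\exp_xv$, at distance $\|v\|$ from $x$, with $\theta\|v\|<\rho$. Take $a_1=\exp_x(tv)$ and $a_i=\exp_x(-\theta tv)$ for $i\ge2$. For $0<t<1$, none of these points lies in the cut locus of $x$, and $\operatorname{grad}f_p(x)=0$. By (d), $x$ is a center. By continuity it is still a center for $t=1$, which contradicts Proposition 3.3.

Suppose now that $M$ is straight but not focal-free. By Proposition 2.1, there are $x\in M$, unit vectors $u,\xi\in T_xM$ and $r_0,\kappa>0$ with $H_{u,r_0}(\xi,\xi)=-3\kappa$. By (1) and (7), $q(u,r)\le-2\kappa$ for all large $r$. Take $m^\pm$ from Proposition 3.5 with $\varepsilon=\kappa$, and set
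$$m_1=m^+,\qquad m_2=m^-,\qquad m_i=\frac{u}{n-2}\quad(i\ge3).$$
For $\lambda>0$, define
$$r_i=\big(\lambda\|m_i\|/w_i\big)^{1/(p-1)},\qquad a_i=\exp_x(r_i\hat m_i).$$
Then $\operatorname{grad}f_p(x)=-\lambda\sum_im_i=0$. All the $r_i$ tend to infinity with $\lambda$. So, for large $\lambda$,
$$\operatorname{Hess}f_p(x)(\xi,\xi)=\lambda\sum_{i=1}^nq(m_i,r_i)\le\lambda(\kappa-2\kappa)<0.$$
Thus $x$ is critical and is not a center, contrary to (d). □

**Corollary 3.1** *In the setting of Theorem 3.2, suppose that $M$ is not focal-free. Then there are a compact set $Q\subset M^n$ and an $\varepsilon>0$ with the following property. Whenever $x^k:Q\to M$, $k\geq0$, are continuous maps such that $f(a,x^k(a))$ is nonincreasing in $k$, some $a\in Q$ satisfies $f(a,x^k(a))\ge\mu(a)+\varepsilon$ for all $k$.*

*Proof* Take $Q$ and $\varepsilon$ for which (c) fails. The sets $\{a\in Q:f(a,x^k(a))\ge\mu(a)+\varepsilon\}$ are nonempty, compact and nested. □

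**Remark 3.1** On Gulliver's straight manifolds with focal points, geodesics are unique, but neither the $L^1$ center of noncollinear data nor the $L^2$ center is always unique. So Theorems 3.1 and 3.2 of [12] do not extend as far as [12, Remark 2.2] states. This does not affect the abstract result on convergence to critical points quoted there. By Proposition 3.1, both theorems, with Armijo's rule, do extend to all focal-free manifolds.

## 4 Coupled Centers of Mass and Harmonic Maps

A *branch vertex* of a tree is a vertex of degree at least three. Let $\mathsf H$ be the tree with two adjacent interior vertices, each joined to two leaves. For this tree, problem (4) is to minimize
$$\tfrac1p\big[w_1d^p(x,a_1)+w_2d^p(x,a_2)+w_0d^p(x,y)+w_3d^p(y,a_3)+w_4d^p(y,a_4)\big]$$
over $(x,y)\in M^2$.

**Proposition 4.1** *Let $M$ be straight, with some positive sectional curvature, and let $T$ have at least two branch vertices. For suitable positive weights, $T$ has an equilibrium that is not minimal.*

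*Proof* First let $T=\mathsf H$. Choose a short unit speed geodesic $c:[0,\ell]\to M$ and a parallel unit normal field $\xi$ along it such that
$$\kappa:=\int_0^\ell K(\xi(t),c'(t))\,dt>0,$$
where $K$ denotes sectional curvature. Put $x=c(0)$, $y=c(\ell)$ and $w_0=\ell^{1-p}$, so that the middle edge has tension $c'$.

Apply Proposition 3.5 with $\varepsilon=\kappa/3$, at $x$ to the vectors $c'(0),\xi(0)$, and at $y$ to the vectors $-c'(\ell),\xi(\ell)$. Realize each of the four resulting tensions $m$ by an edge of large length $R$ and weight $\|m\|R^{1-p}$. This gives an equilibrium.

By the second variation formula, the curve $t\mapsto\exp_{c(t)}(s\xi(t))$ has length $\ell-\kappa s^2/2+o(s^2)$. Move $x$ and $y$ to its endpoints. The middle term of $f$ changes by at most $-\kappa s^2/2+o(s^2)$. The sum of the four outer terms has zero first derivative in $s$, because $\xi\perp c'$, and its second derivative is less than $2\kappa/3$. So $f$ strictly decreases for small $s\ne0$.

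A general $T$ contains a subdivision $T'$ of $\mathsf H$ whose four ends are leaves of $T$. If an edge of $\mathsf H$ of weight $w$ is divided into $j$ edges, give each of them the weight $wj^{p-1}$ and space the vertices equally along the geodesic. This preserves the tensions. It also preserves the value of $f$, both for the equilibrium and for its competitor.

Give the edges outside $T'$ a weight $\delta$, and assign constant geodesics to them. The result is an equilibrium of $T$. Moving only the vertices of $T'$ to the competing configuration gains a fixed amount and costs $O(\delta)$. Hence this equilibrium is not minimal for small $\delta$. □

**Theorem 4.1** *Let $M$ be a complete connected Riemannian manifold, let $1<p<\infty$, and let $T$ be a finite tree with an interior vertex. Problem* (4) *has a unique solution for all data and all positive weights if and only if $M$ is simply connected and*

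(i) *has no conjugate points, when $T$ has no branch vertex;*

(ii) *has no focal points, when $T$ has exactly one branch vertex;*

(iii) *has nonpositive sectional curvature, when $T$ has at least two branch vertices.*

*The same conditions characterize continuous approximability for all positive weights.*

*Proof* By Remark 2.1, it suffices to show that each condition implies uniqueness and is implied by continuous approximability.

(i) Necessity follows from Proposition 3.4. For sufficiency, let the ends of the path be at distance $D$. The minimum of $\sum_ew_ed_e^{\,p}$ subject to $d_e\ge0$ and $\sum_ed_e\ge D$ is
$$\bar wD^p,\qquad \bar w=\Big(\sum_ew_e^{-1/(p-1)}\Big)^{1-p}.$$
It is attained at a unique vector $(d_e)$, and this vector has sum $D$. So the vertices lie at prescribed positions on the unique geodesic between the ends.

(ii) Applying this computation to each leg of $T$ reduces (4) to (3), with weights $\bar w_i$ and $n\ge3$. The branch vertex of an $\varepsilon$-minimizer of (4) is an $\varepsilon$-minimizer of (3). Both directions now follow from Theorem 3.2 and (i).

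(iii) Necessity follows from Propositions 3.4 and 4.1. Conversely, let $M$ be Hadamard, and join two minimizers by a geodesic of $M^I$. Each $d_e$ is convex along this geodesic, so $f$ is constant along it. Since $t^p$ is increasing and strictly convex, each $d_e$ is constant. If one end of an edge is stationary, strict convexity of $d^p(\cdot,a)$ forces the other end to be stationary. Starting from the leaves, all vertices are stationary. □

We pass to harmonic maps, that is, smooth critical points of the energy $\mathcal E(u)=\frac12\int_\Sigma\|du\|^2$. A *four-holed sphere* is a compact Riemannian surface diffeomorphic to a sphere with four disjoint open discs removed. It is a familiar idea that harmonic maps on long cylinders degenerate to geodesics (see, e.g., [24]). We use it to produce continuous approximations.

**Proposition 4.2** *Let $M$ be straight. Suppose that on every four-holed sphere there is at most one harmonic map into $M$ with prescribed constant values on the four boundary circles. Then problem* (4)*, with $T=\mathsf H$ and $p=2$, is continuously approximable for all positive weights.*

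*Proof* Fix the weights and a compact set $Q\subset M^4$. Fix a metric on a pair of pants that is a product near the boundary, with boundary circles of length one. For large $k$, glue two copies $P_1,P_2$ of it to five flat cylinders $[0,k/w_e]\times\mathbb R/\mathbb Z$, following the pattern of $\mathsf H$. The result is a four-holed sphere $\Sigma_k$. All constants below are independent of $k$ and of $a\in Q$.

*Step 1: minimizers.* Put $\ell=\sum_e(2\max_Q\mu/w_e)^{1/2}$. Let $B\subset M$ be an open ball containing all points within distance $\ell+1$ of $a_1$, for every $a\in Q$. Since $M$ is diffeomorphic to Euclidean space, a neighborhood of $\overline B$ is isometric to an open subset of a closed Riemannian manifold $M'$. Embed $M'$ isometrically in some $\mathbb R^N$.

For $a\in Q$, take a minimizer $(x,y)$ of $f(a,\cdot)$. Map $P_1$ to $x$, map $P_2$ to $y$, and map the cylinders at constant speed onto the five geodesics. This map takes values in $B$ and has energy $\mu(a)/k$.

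By the direct method, the energy has a minimizer in $W^{1,2}(\Sigma_k,M')$ with boundary values $a$. Let $u$ be any such minimizer. Energy minimizers from a compact surface to a closed manifold, with smooth boundary values, are harmonic and smooth up to the boundary [25,26]. Moreover,
$$\mathcal E(u)\le\mu(a)/k.\tag{8}$$

*Step 2: small oscillation.* We use the replacement argument of [27]. Choose $r_0>0$ so that the balls of radius at most $2r_0$ in $\Sigma_k$ are discs or, near $\partial\Sigma_k$, flat discs cut by a line. Let $z\in\Sigma_k$. By (8), the coarea formula and the Cauchy–Schwarz inequality, some ball $D$ about $z$, of radius between $r_0$ and $2r_0$, has a boundary whose image has length $O(k^{-1/2})$. Any part of $\partial D$ on $\partial\Sigma_k$ contributes no length. Thus $u(\partial D)$ lies in a closed ball $\overline B(q,\rho)\subset M'$ with $\rho=Ck^{-1/2}$.

Define $\Pi:M'\to\overline B(q,\rho)$ as follows. It is the identity on $\overline B(q,\rho)$. In polar coordinates about $q$, it sends $(r,\theta)$ to $((3\rho-r)/2,\theta)$ for $\rho\le r\le3\rho$. It equals $q$ elsewhere.

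For large $k$, the metrics on the spheres about $q$ increase strictly with $r\le3\rho$. So, outside $\overline B(q,\rho)$, the map $\Pi$ is locally Lipschitz with constant less than one. Replacing $u$ by $\Pi\circ u$ on $D$ would therefore lower the energy, unless $du=0$ wherever $d(u,q)>\rho$ in $D$. Hence $\max\{d(u,q),\rho\}$ is constant on $D$, and $u(D)\subset\overline B(q,\rho)$.

Each $P_j$, and each circle $\{t\}\times\mathbb R/\mathbb Z$, is connected and is covered by boundedly many balls of radius $r_0$. Its image therefore has diameter $O(k^{-1/2})$.

*Step 3: approximation.* By Fubini's theorem and the Cauchy–Schwarz inequality, each cylinder contains a segment $[0,k/w_e]\times\{\theta_e\}$ whose image has a length $L_e$ such that $\frac12w_eL_e^2$ is at most $k$ times the energy on that cylinder. By (8),
$$\frac12\sum_ew_eL_e^2\le\mu(a).\tag{9}$$
Together with Step 2, this places $u(\Sigma_k)$ within distance $\ell+O(k^{-1/2})$ of $a_1$ in $M'$. For large $k$, the map $u$ thus takes values in $B$ and is a harmonic map into $M$. By hypothesis the minimizer is unique. Denote it by $u_a$.

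Let $y_j$ be the nearest point of $M'$ to the average of $u_a$ over $P_j$, taken in $\mathbb R^N$. For large $k$, this point is well defined, belongs to $B$, and lies within $O(k^{-1/2})$ of every point of $u_a(P_j)$. Put $\sigma_k(a)=(y_1,y_2)$. In this configuration $d_e\le L_e+O(k^{-1/2})$. So (9) gives
$$f(a,\sigma_k(a))\le\mu(a)+O(k^{-1/2}).$$

*Step 4: continuity.* Fix a large $k$, and let $a^j\to a$ in $Q$. Near the $i$th boundary circle, add to $u_a$ a fixed cutoff function times $a_i^j-a_i$, in a chart about $a_i$. These competitors show that $\limsup_j\mathcal E(u_{a^j})\le\mathcal E(u_a)$.

Every subsequence of $u_{a^j}$ has a further subsequence converging weakly in $W^{1,2}$ and strongly in $L^2$. The limit maps into $M'$, has boundary values $a$, and has energy at most $\mathcal E(u_a)$. So it equals $u_a$. The averages over $P_1$ and $P_2$ therefore converge, and $\sigma_k$ is continuous. □

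**Theorem 4.2** *For a complete connected Riemannian manifold $M$, the following are equivalent:*

(a) *$M$ has nonpositive sectional curvature.*

(b) *For every compact connected Riemannian manifold $\Sigma$ with nonempty boundary, any two harmonic maps $\Sigma\to M$ that are homotopic relative to $\partial\Sigma$ coincide.*

(c) *Statement* (b) *holds for four-holed spheres and for maps that are constant on each boundary circle.*

*Proof* The implication (a)$\Rightarrow$(b) is the classical uniqueness theorem [18,19]. Indeed, after lifting the homotopy, the squared distance between the two lifted maps descends to a subharmonic function on $\Sigma$ that vanishes on $\partial\Sigma$. Clearly (b) implies (c).

Assume (c). It passes to the universal cover, by uniqueness of lifts, so we may suppose that $M$ is simply connected. Let $\gamma_1,\gamma_2:[0,1]\to M$ be geodesics with the same endpoints. Let $h$ be the harmonic function on a four-holed sphere with boundary values $0,0,0,1$. Its range is $[0,1]$. The maps $\gamma_1\circ h$ and $\gamma_2\circ h$ are harmonic and homotopic relative to the boundary, so $\gamma_1=\gamma_2$.

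Thus $M$ is straight and, in particular, contractible. Any two maps with the same boundary values are then homotopic relative to the boundary, so the hypothesis of Proposition 4.2 holds. By Theorem 4.1(iii), $M$ has nonpositive sectional curvature. □

## 5 Conclusions

Among complete manifolds, the natural setting for the center of mass and for its computation by steepest descent is the class of simply connected manifolds without focal points. For $1<p<\infty$, uniqueness of geodesics is enough for two data points but not for three. Nonpositive curvature becomes necessary once two centers are coupled with arbitrary weights, and it is also necessary for uniqueness of harmonic maps.

Three questions are left open. We have not treated $p=\infty$. For $p>1$, our counterexamples give multiple centers, nonminimizing critical points and the failure of continuous descent methods, but we have constructed nonglobal local minimizers only for $p=1$. Finally, Theorem 4.2 lets the domain vary, and we do not know which targets have uniqueness on a single fixed domain such as the disc.
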